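# Scaling-based Stabilization of GAN Training and its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether data scaling, without noise or a gradient penalty, can damp the oscillations of GAN training. The experiments behind Scale-GAN suggest that it can. We answer the question for the gradient flow of the Scale-GAN objective with a Gaussian-kernel discriminator. For almost every training set of more than $d$ points in $\mathbb R^d$, $d\ge2$, scaling gives local exponential convergence for every regular generator if and only if at least $d$ distinct scales are used. The effect is weak, however. With one discriminator head per scale, on separated data with comparable pairwise distances, the worst-case settling time is exponential in $d$ for every Scale-GAN schedule, while noise injection makes it polynomial. As an extension, we show that scaling along random axes, which is still invertible and noise-free, also gives a polynomial settling time.

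## 1 Introduction

Generative adversarial networks (GANs) are trained by letting a generator and a discriminator follow opposite gradients of one objective (Goodfellow et al., 2014). When the data distribution is singular, as every finite training set is, the two players can circle the equilibrium without approaching it. The standard example is the Dirac-GAN of Mescheder et al. (2018). Known remedies include gradient penalties, weight decay and noise injection. Appendix A discusses related works.

Diffusion-GAN (Wang et al., 2023) combines noise injection with scaling toward the origin. Koike et al. (2024) separated the two components and found experimentally that scaling accounts for most of the stabilization. Their method, Scale-GAN, drops the noise, trains on many scales at once, and penalizes the variance of the discriminator. Their theory concerns optimal discriminators and estimation error, and does not treat the training dynamics.

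It is not clear why scaling should damp anything. Noise surrounds a data point in all $d$ directions, whereas scaling moves it along one ray. We therefore ask: *can scaling alone stabilize training, and how many scales does it take?* Our contributions are as follows.

- We prove that the threshold is the dimension. Fewer than $d$ scales stabilize no finite training set. Any $d$ distinct scales stabilize almost every training set of more than $d$ points, whether or not the discriminator is told the scale. Variance regularization does not move the threshold.
- We prove an exponential separation between scaling and noise. For a discriminator with one head per scale, a single generator direction is exponentially slow under all Scale-GAN schedules at once.
- We show that invertibility is not the obstacle. Scaling along random axes gives a polynomial settling time, and it gives local convergence for every compactly supported distribution other than a point mass.

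These results rest on a quantitative convergence criterion that allows arbitrary data and an infinite-dimensional discriminator.

## 2 A Brief Survey of Scale-GAN

Throughout, $d\ge2$, $[m]=\{1,\dots,m\}$, and $|\cdot|$ is the Euclidean norm. Let $p_0$ be the data distribution on $\mathbb R^d$. Let $S_1,\dots,S_m$ be invertible matrices, used with probabilities $\pi_t>0$. Data scaling is the case $S_t=s_tI$ with $s_t>0$. Write the discriminator as $\sigma(f(y,t))$, where $\sigma$ is the logistic function. The objective of Koike et al. (2024) is

$$
V(\theta,f)=\sum_t\pi_t\Big\{\mathbb E_{p_0}\log\sigma(f(S_tx,t))+\mathbb E_z\log\big(1-\sigma(f(S_tG_\theta(z),t))\big)-\lambda\mathbb V_{p_0}\big[\sigma(f(S_tx,t))\big]\Big\},
$$

where $\lambda\ge0$ and $\mathbb V$ denotes variance. Their scaling schedules put probability $1/2$ on the scale $1$.

**Discriminator.** Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k(y,y')=e^{-|y-y'|^2/2}$. We take $f$ in the RKHS $\mathcal H$ of the kernel $\kappa_{tt'}k(y,y')$ on $\mathbb R^d\times[m]$, where $\kappa$ is positive semidefinite with positive diagonal. If $\kappa\equiv1$, the discriminator ignores $t$. If $\kappa=\operatorname{diag}(1/\pi_t)$, each augmentation has its own head, trained at unit rate, and $\|f\|^2=\sum_t\pi_t\|f(\cdot,t)\|_H^2$. We call this case *separate heads*.

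**Generator.** We assume that $\theta\in\mathbb R^N$ and $G_0(z)\sim p_0$. Near $\theta=0$, the map $G_\theta(z)$ is $C^2$ in $\theta$, with first and second derivatives bounded uniformly in $z$. A direction $\theta$ moves the data with velocity

$$u_\theta(x)=\mathbb E\big[\partial_\theta G_0(z)\,\theta\mid G_0(z)=x\big].$$

The generator is *regular* if $\operatorname{div}(u_\theta p_0)\ne0$, in the sense of distributions, for every $\theta\neq0$. This says that every parameter direction changes the generated law to first order. Every bounded field $u$ is the velocity of a generator, namely $G_\theta(z)=z+\theta u(z)$ with $z\sim p_0$.

By a *training set* we mean that $p_0$ is uniform on distinct points $x_1,\dots,x_n$. A velocity is then a vector $u=(u_1,\dots,u_n)\in\mathbb R^{nd}$, and regularity means that $\theta\mapsto u_\theta$ is injective. The generator is *normalized* if $|u_\theta|=|\theta|$.

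**Dynamics.** We study the flow

$$\dot\theta=-\nabla_\theta V,\qquad \dot f=\nabla_fV \tag{1}$$

in time $\tau$, near the equilibrium $X=(\theta,f)=0$. Its *settling time* is

$$\mathcal T=\limsup_{X(0)\to0}\ \frac1{\|X(0)\|^2}\int_0^\infty|\theta(\tau)|^2\,d\tau,\qquad \|X\|^2=|\theta|^2+\|f\|^2 .$$

The integral is taken to be infinite if $\theta$ leaves the neighbourhood on which $G_\theta$ is smooth. An augmentation *stabilizes* $p_0$ if $\mathcal T<\infty$ for every regular generator. For a training set, $\mathcal T^*$ denotes the supremum of $\mathcal T$ over normalized generators.

## 3 Data Scaling and Noise Injection as Damping

### 3.1 Linearized Dynamics

Define a seminorm on $\mathcal H$, and the *response* $b_u\in\mathcal H$ to a velocity $u$, by

$$[f]^2=\sum_t\pi_t\mathbb E_{p_0}f(S_tx,t)^2,\qquad \langle b_u,f\rangle=\sum_t\pi_t\mathbb E_{p_0}\big[\nabla f(S_tx,t)\cdot S_tu(x)\big].$$

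As Appendix B.1 shows, the linearization of (1) is

$$\dot\theta=B^*f,\qquad\dot f=-B\theta-Af. \tag{2}$$

Here $B\theta=\frac12b_{u_\theta}$, and the self-adjoint operator $A$ is given by $\langle Af,f\rangle=\frac12[f]^2+\frac\lambda8\sum_t\pi_t\mathbb V_{p_0}[f(S_tx,t)]$. In particular,

$$\tfrac12[f]^2\le\langle Af,f\rangle\le\tfrac{4+\lambda}8[f]^2. \tag{3}$$

The operator $B$ produces oscillation, and $A$ damps it. By (3), damping acts only through the *values* of $f$ on the augmented data. Unlike a gradient penalty, variance regularization adds no new damped direction.

We define the *damping coefficient* $\gamma(u)=[b_u]^2/\|b_u\|^2$, with $0/0=0$. A bounded field $u$ is *silent* if $\operatorname{div}(up_0)\ne0$ and $[b_u]=0$.

### 3.2 Silent Directions

On a training set, the response is a sum of Gaussian dipoles:

$$b_u(y,t)=\frac1n\sum_{t'}\pi_{t'}\kappa_{tt'}\sum_i (S_{t'}u_i)\cdot(y-S_{t'}x_i)\,e^{-|y-S_{t'}x_i|^2/2}. \tag{4}$$

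A dipole vanishes at its own centre. Noise injection detects it by evaluating $f$ near that centre. With separate heads, scaling detects it only at the *other* data points, and each scale weights those points differently.

**Example 1 (Hyperplanes).** Suppose that the data lie in an affine hyperplane and the $u_i$ are normal to it, not all zero. With separate heads, $u$ is silent for every scaling schedule. This covers all training sets with $n\le d$, including the Dirac-GAN.

**Example 2 (A ring of modes).** Let the data be the vertices of a regular polygon centred at $0\in\mathbb R^2$, such as the eight mixture centres in the simulations of Koike et al. Let $u$ be the infinitesimal rotation. Reflection in the line $\mathbb Rx_j$ permutes the data and reverses $u$, so $b_u$ vanishes on that line. Hence $u$ is silent for every scaling schedule and every $\kappa$.

A positive result must therefore exclude some special training sets.

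## 4 Theoretical Analysis

We establish four properties: i) a criterion for local convergence, ii) the exact number of scales, iii) the strength of the damping, and iv) the effect of other invertible augmentations.

### 4.1 Criterion for Local Convergence

**Theorem 1.** *Let $p_0$, $\kappa$, $\lambda$ and the augmentation be arbitrary. Put $M=\max\{1,\|A\|,\|B\|\}$ and $\mu=\min_{|\theta|=1}\langle AB\theta,B\theta\rangle$.*

*(i) If $\mu>0$, then $\mathcal T\le13M^6/\mu^2$. Every solution of (1) that starts close enough to $0$ stays close to $0$ and satisfies $\theta(\tau)\to0$. On a training set, $|\theta(\tau)|\le Ce^{-c\tau}\|X(0)\|$ for some $C,c>0$.*

*(ii) For every unit eigenvector $e$ of $B^*B$,*
$$\mathcal T\ge\frac1{5(4+\lambda)\,\gamma(u_e)}.$$

*Consequently, an augmentation stabilizes $p_0$ if and only if there is no silent field.*

Appendix B.1 contains the proof. Part (i) uses a hypocoercive Lyapunov function. The operator $A$ need not have a spectral gap, so the nonlinear terms are bounded by the dissipation itself. We will use that $\mu\ge\frac18\min_{|\theta|=1}[b_{u_\theta}]^2$, by (3).

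**Remark 1.** Part (ii) applies to every one-parameter generator, but is not limited to them. On a training set with separate heads, $u\mapsto b_u$ is injective. Some generator with all $nd$ parameters therefore has $B^*B=I$, and then every direction is an eigenvector. Note that $\mathcal T=\infty$ excludes a uniform exponential rate near the equilibrium. It does not exclude slow convergence of individual trajectories through nonlinear effects.

### 4.2 The Number of Scales

**Theorem 2.** *Fix any $\kappa$, $\pi$ and $\lambda$.*

*(i) If $m<d$, no choice of $S_1,\dots,S_m$ stabilizes any training set.*

*(ii) Let $m\ge d$, let $s_1,\dots,s_m>0$ be any distinct scales, and let $n\ge d+1$. Then scaling stabilizes Lebesgue-almost every training set $(x_1,\dots,x_n)$. On such a set, (1) converges locally and exponentially for every regular generator.*

The proof is in Appendix B.2. Part (i) is a dimension count. For (ii), we expand an $nd\times nd$ determinant over labelled $d$-regular directed graphs and construct a graph whose term cannot cancel. Counting alone does not give (ii). In the excluded case $d=m=1$, the matrix is skew-symmetric and hence singular for every odd $n$. The proof shows that this parity obstruction disappears when $d\ge2$.

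By Example 1, the condition $n\ge d+1$ cannot be weakened. By Example 2, "almost every" cannot be replaced by "every".

### 4.3 Strength of the Damping

Let $r_{\min}$ and $r_{\max}$ be the smallest and largest distances between two data points. Put

$$\Delta=\frac{r_{\max}}{r_{\min}},\qquad\omega=\frac{\Delta^2-1}{\Delta^2+1}<1 .$$

By *noise injection* we mean adding independent $\xi\sim\mathcal N(0,I/d)$ to real and generated samples, with $m=1$, $S_1=I$ and $\kappa=1$. Theorem 1 covers this case when $\xi$ is regarded as part of the latent variable.

**Theorem 3.** *Consider a training set with $n\ge2$ and $r_{\min}^2\ge8\log(3n)$.*

*(i) There is a unit vector $u\in\mathbb R^{nd}$, depending only on the data, with the following property. For separate heads and every scaling schedule with $\sum_{t:s_t\ge1}\pi_t\ge\frac12$, we have $\gamma(u)\le4n\Delta^2\omega^{2(d-1)}$. Hence*
$$\mathcal T^*\ge\frac{\omega^{-2(d-1)}}{20(4+\lambda)\,n\Delta^2}.$$

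*(ii) Under noise injection, $\gamma(u)\ge1/(11nd)$ for every $u\ne0$, and $\mathcal T^*\le C(1+\lambda)^6n^6d^2$ for an absolute constant $C$.*

The proof is in Appendix B.3. Part (i) allows any number of scales, of any size. Different scales supply independent constraints on $u$, but up to an error of order $\omega^{d-1}$, all constraints at one data point lie in a fixed space of dimension $d-1$.

**Remark 2.** For bounded $\Delta$, the exponential order in (i) is sharp. Appendix B.3 gives, for each $d\ge40$, data with $\Delta\le2$ and a schedule satisfying these hypotheses for which $\mathcal T^*\le(1+\lambda)^6e^{Cd}$.

### 4.4 Invertible Data Augmentation

Koike et al. extend Scale-GAN to general invertible augmentations. With separate heads, (4) shows that $b_u(S_tx_j,t)$ depends on $S_t$ only through $S_t^\top S_t$. Their rotations therefore add no damping. Their saturation map scales one fixed axis differently from its orthogonal complement. We randomize this axis and set

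$$S_t=(\epsilon^2I+w_tw_t^\top)^{1/2},\qquad w_1,\dots,w_m\overset{\text{i.i.d.}}\sim\mathcal N(0,\varsigma^2I),\qquad\pi_t=1/m. \tag{5}$$

The axes are drawn once, before training.

**Theorem 4.** *Use (5) with separate heads.*

*(i) Let $p_0$ be compactly supported and not a point mass, and let $\epsilon,\varsigma>0$. Fix a regular generator with $N$ parameters. If $m\ge N$, then almost surely $\mu>0$, so Theorem 1(i) applies.*

*(ii) Consider a training set with $n\ge3$ and diameter at most $R$, in which each point is at distance at least $1$ from the line through any two others. Let $\delta\in(0,1)$ and take*
$$\varsigma=120n^2R^3,\qquad0<\epsilon^2\le\frac1{R^2\varsigma},\qquad m\ge\frac{C\varsigma^4d^2}\delta,$$
*where $C$ is an absolute constant. With probability at least $1-\delta$, we have $[b_u]^2\ge3|u|^2/n$ for all $u$, and*
$$\mathcal T^*\le Cn^2\big(\lambda+\varsigma\sqrt{d/\delta}\big)^6 .$$

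The proof is in Appendix B.4. For a point mass, every $u\neq0$ is silent by (4). Thus the Dirac-GAN is the only exception in (i).

**Example 3 (Random training sets).** Draw $n\ge d+1$ points uniformly from $[0,1]^d$, where $d\ge300\log n$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ all squared distances lie within $\sqrt{2d\log n}$ of $d/6$. Then $\omega^2\le72\log n/d$, $\Delta^2\le3$ and $r_{\min}^2\ge d/12$. The largest angle of each triangle lies between $60^\circ$ and $120^\circ$, so all heights are at least $r_{\min}/2$. For separate heads and fixed $\lambda,\delta$, Theorems 2–4 give the following.

| Augmentation | Worst-case settling time $\mathcal T^*$ |
|---|---|
| Fewer than $d$ scales | Infinite |
| Scale-GAN schedule with at least $d$ scales | Finite, but at least $\frac cn\big(\frac d{72\log n}\big)^{d-1}$ |
| Noise injection | Polynomial in $n$ and $d$ |
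| Scaling along random axes | Polynomial in $n$ and $d$ |

## 5 Conclusions

Scaling alone can stabilize GAN training, and on a generic training set it takes exactly $d$ scales. In high dimension its guarantee is exponentially weaker than that of noise injection. Scaling along random axes removes the exponential gap while remaining invertible.

The results concern local, continuous-time dynamics with a Gaussian kernel and a fixed schedule. The lower bounds are worst-case over generators, and Theorems 3(i) and 4 assume separate heads. We make no claim about discriminators that learn their features.

## Appendix A. Related Works

### A.1 Local Convergence of GANs

Nagarajan and Kolter (2017) prove local stability of finite-dimensional GANs under a condition on the supports of the real and generated laws. Mescheder et al. (2018) show that convergence can fail for singular data. They restore it by gradient penalties and, for the Dirac-GAN, by instance noise. Becker et al. (2022, 2023) study kernel discriminators on finite data. Their damping comes from weight decay, and their isolated-points model discards the interactions between data points that produce the damping here. Khrulkov et al. (2021) relate local convergence to the connectivity of the data distribution and examine augmentations from that viewpoint.

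The closest general result is Theorem 2.1 of Wang and Chizat (2023). For a finite-dimensional game with invertible Jacobian, they show that linear stability holds exactly when no eigenvector of the antisymmetric part lies in the kernel of the symmetric part. Silent fields are an instance of this obstruction. They also show that it is absent for generic couplings, so a particular generator may well be stable without augmentation. We ask for a guarantee over all regular generators, which is the kind that gradient penalties provide.

The Lyapunov construction in Theorem 1 follows the hypocoercivity method of Villani (2009); see An and Wang (2026) for a recent use in descent–ascent dynamics. Theorem 1 adapts that method, and Theorems 2–4 are the main new results.

### A.2 Augmentation and Multiple Discriminators

Tran et al. (2021) attach a discriminator head to each invertible augmentation. Neyshabur et al. (2017) train many discriminators on random low-dimensional projections. The map (5) is an invertible version of their idea, and Theorem 4 analyses its training dynamics. The reflection arguments in Example 2 and Theorem 4(i) are familiar from the theory of spherical means (Agranovsky and Quinto, 1996). Theorem 3(i) rests on the classical ill-conditioning of sums of real exponentials. To our knowledge, neither the threshold of $d$ scales nor this separation from noise has appeared before.

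## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Remainder estimates.** Functions in $\mathcal H$ and their first two derivatives are bounded by $C\|f\|$. Hence (1) is locally Lipschitz near $0$. In this proof, $C$ may depend on the model.

Write $\sigma=\frac12+h$, so that $h(y)=\frac12\tanh(y/2)=y/4+O(|y|^3)$. For $\varphi\in\mathcal H$, put $\varphi_\theta=\varphi(S_tG_\theta(z),t)$. Let $\mathbb E$ average over $t$ and $z$. Then

$$\dot\theta=\mathbb E\big[(\tfrac12+h(f_\theta))\nabla_\theta f_\theta\big],$$

$$\langle\dot f,\varphi\rangle=-\tfrac12\mathbb E[\varphi_\theta-\varphi_0]-\mathbb E[h(f_0)\varphi_0+h(f_\theta)\varphi_\theta]-2\lambda\mathbb E\big[(h(f_0)-\mathbb E_zh(f_0))h'(f_0)\varphi_0\big].$$

We have $|\varphi_\theta-\varphi_0|\le C\|\varphi\||\theta|$, and the same bound holds for the increment of $\nabla_\theta\varphi_\theta$. Also,

$$|h(f_\theta)\varphi_\theta-h(f_0)\varphi_0|\le C\|f\||\theta|\big(|\varphi_0|+\|\varphi\||\theta|\big)+C|f_0|\|\varphi\||\theta| .$$

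It follows that $\dot\theta=B^*f+R_1$ and $\dot f=-B\theta-Af+R_2$, where for small $\|X\|$,

$$|R_1|\le C\|f\|(|\theta|+[f]),\qquad|\langle R_2,\varphi\rangle|\le C(|\theta|+[f])\big(|\theta|\|\varphi\|+\|f\|[\varphi]\big). \tag{B.1}$$

In particular,

$$\|R_2\|\le C\|X\|(|\theta|+[f]),\qquad|\langle R_2,f\rangle|\le C\|X\|(|\theta|+[f])^2. \tag{B.2}$$

**Part (i).** Put $v=B^*f$, $a=\|A^{1/2}f\|$ and $g=\|A^{1/2}B\theta\|$, so that $g^2\ge\mu|\theta|^2$. Define

$$E_0=\tfrac12\|X\|^2,\qquad E_1=\langle AB\theta,f\rangle,\qquad E_2=-\langle B\theta,f\rangle .$$

Along the linear flow (2),

$$\dot E_0=-a^2,\qquad\dot E_1\le-g^2+M^{3/2}|v|a+Mga,\qquad\dot E_2\le-|v|^2+\frac{M^2}\mu g^2+ga .$$

Let $\mathcal E=\alpha E_0+E_1+\beta E_2$, with $\alpha=5M^6/\mu$ and $\beta=\mu/(4M^3)$. Since $\mu\le M^3$, we have $\beta\le\frac14$ and $|E_1|+\beta|E_2|\le\frac54M^2E_0\le\frac\alpha4E_0$. Thus

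$$\tfrac34\alpha E_0\le\mathcal E\le\tfrac54\alpha E_0 .$$

Young's inequality gives $(M+\beta)ga\le\frac14g^2+2M^2a^2$ and $M^{3/2}|v|a\le\frac\beta2|v|^2+\frac{2M^6}\mu a^2$. Hence, along (2),

$$\dot{\mathcal E}\le-\mathcal D,\qquad\mathcal D:=a^2+\tfrac\mu2|\theta|^2+\tfrac\beta2|v|^2 .$$

Along (1), the derivative $\dot{\mathcal E}$ has the additional terms

$$\alpha\big(\theta\cdot R_1+\langle R_2,f\rangle\big)+\langle ABR_1,f\rangle+\langle AB\theta,R_2\rangle-\beta\big(R_1\cdot v+\langle B\theta,R_2\rangle\big).$$

Note that $|\langle ABR_1,f\rangle|\le C|R_1|a$. By (3), (B.1) and (B.2), the additional terms are at most $C\|X\|\mathcal D$. So $\dot{\mathcal E}\le-\mathcal D/2$ near $0$.

Small sublevel sets of $\mathcal E$ are therefore invariant, and

$$\frac\mu4\int_0^\infty|\theta|^2\,d\tau\le\mathcal E(X(0))\le\frac58\alpha\|X(0)\|^2 .$$

This proves the bound on $\mathcal T$. As $\theta$ is square integrable and $\dot\theta$ is bounded, $\theta\to0$.

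On a training set, let $P$ be the orthogonal projection onto the finite-dimensional space $\operatorname{ran}A+\operatorname{ran}B$. The quantities $a$ and $v$ depend only on $Pf$, and $a^2+|v|^2$ is positive definite on this space. Thus $\mathcal D$ is comparable to $\mathcal E(\theta,Pf)$. The pair $(\theta,Pf)$ solves the same equations with remainders $R_1$ and $PR_2$, both of norm at most $C\|X\|\mathcal D^{1/2}$. The computation above gives $\frac d{d\tau}\mathcal E(\theta,Pf)\le-\mathcal D/2$, and exponential decay follows.

**Part (ii).** Let $(\theta,f)$ solve (2) from $(e,0)$. By (B.1) and Grönwall's inequality, the solution of (1) from $(\varepsilon e,0)$, divided by $\varepsilon$, converges to $(\theta,f)$ uniformly on bounded intervals as $\varepsilon\to0$. Hence $\mathcal T\ge\int_0^T|\theta|^2d\tau$ for every $T$.

Put $\Omega=\|Be\|$. If $\Omega=0$, then $\theta\equiv e$ and $\mathcal T=\infty$. Otherwise, the system (2) with $A=0$ has the solution

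$$\theta^0=e\cos\Omega\tau,\qquad f^0=-\Omega^{-1}Be\,\sin\Omega\tau .$$

The difference $(\theta^1,f^1)=(\theta-\theta^0,f-f^0)$ starts at $0$ and satisfies

$$\frac d{d\tau}\big(|\theta^1|^2+\|f^1\|^2\big)=-2\langle Af^1,f^1\rangle-2\langle Af^0,f^1\rangle\le\tfrac12\langle Af^0,f^0\rangle\le\eta:=\frac{4+\lambda}{16}\gamma(u_e).$$

So $|\theta|^2\ge\frac12\cos^2\Omega\tau-\eta\tau$. Since $\int_0^T\cos^2\Omega\tau\,d\tau\ge T/3$, we obtain $\mathcal T\ge T/6-\eta T^2/2$. Optimizing over $T$ gives $\mathcal T\ge1/(72\eta)$, which implies (ii).

Finally, if no field is silent, every regular generator has $\mu>0$. If $u$ is silent, the generator $z+\theta u(z)$ is regular and has $\mathcal T=\infty$. ∎

### B.2 Proof of Theorem 2

The condition $[b_u]=0$ consists of the $nm$ linear equations $b_u(S_tx_j,t)=0$ in $nd$ unknowns. If $m<d$, it has a nonzero solution, and Theorem 1 gives (i). For (ii) we need the following lemma.

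**Lemma B.1.** *Let $d\ge2$, $n\ge d+1$ and $a_1>\dots>a_d>0$. Define the $nd\times nd$ matrix*
$$W(x)_{(j,t),(i,l)}=(x_j-x_i)_l\,e^{-a_t|x_j-x_i|^2},\qquad i,j\in[n],\quad t,l\in[d].$$
*Then $\det W$ is not identically zero.*

*Proof.* Laplace expansion along the $n$ blocks of $d$ columns gives

$$\det W(x)=\sum_\phi\pm P_\phi(x)e^{-Q_\phi(x)} .$$

The sum runs over maps $\phi:[n]\times[d]\to[n]$ all of whose fibres have size $d$, and

$$P_\phi=\prod_i\det\big(x_j-x_i\big)_{(j,t)\in\phi^{-1}(i)},\qquad Q_\phi=\sum_{j,t}a_t|x_j-x_{\phi(j,t)}|^2 .$$

The polynomial $P_\phi$ is nonzero exactly when, for each $j$, the map $\phi(j,\cdot)$ is injective and avoids $j$. Call such $\phi$ *admissible*. It describes a directed graph without loops or repeated arcs, with all in-degrees and out-degrees equal to $d$. The arcs leaving each vertex carry the weights $a_1,\dots,a_d$.

It suffices to find an admissible $\phi^*$ whose form $Q_{\phi^*}$ is shared by no other admissible map. Indeed, choose $x$ at which $P_{\phi^*}\ne0$ and the distinct forms take distinct values. Then $r^{-nd}\det W(rx)$ is a nontrivial combination of distinct exponentials in $r^2$, so it is not identically zero.

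Assign a cost $c_{ij}=c_{ji}$ to each pair of vertices, and put $C(\phi)=\sum_{j,t}a_tc_{j,\phi(j,t)}$. The forms $|x_i-x_j|^2$, $i<j$, are linearly independent, so $Q_\phi$ determines $C(\phi)$. It is therefore enough to choose costs for which $C$ has a unique admissible minimizer.

We choose a simple graph $\Gamma$ that supports an admissible map. Its edges receive distinct costs in $(0,3)$. All other pairs receive a cost so large that every minimizer uses only edges of $\Gamma$. Once the arcs are fixed, the strict rearrangement inequality determines their optimal weights: at each vertex, cheaper arcs receive larger weights.

*Case 1: $nd$ is even.* Take any $d$-regular simple graph $\Gamma$ on $n$ vertices, which exists because $n\ge d+1$. Every edge must be used in both directions, so the minimizer is unique.

*Case 2: $n$ and $d$ are odd.* Then $d\ge3$ and $n\ge d+2$. On the vertex set $\mathbb Z/n\mathbb Z$, join $i$ to $i\pm2,i\pm4,\dots,i\pm(d-1)$. These $d-1$ neighbours are distinct and differ from $i$ and $i\pm1$. Add the path $0,1,2,3,4$ and, if $n>5$, the edges $\{5,6\},\{7,8\},\dots,\{n-2,n-1\}$. The vertices $1,2,3$ now form a triangle and have degree $d+1$. All other vertices have degree $d$.

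Each edge outside the triangle has an endpoint of degree $d$, so it must be used in both directions. Each triangle vertex needs one more outgoing arc and one more incoming arc. The only freedom in the arcs is thus the choice between the two cyclic orientations of the triangle.

Give the non-triangle edges at vertex $1$ costs in $(0,1)$, the triangle edges costs in $(1,2)$, and the remaining edges costs in $(2,3)$. In either orientation, the triangle arc leaving $1$ receives weight $a_d$, and those leaving $2$ and $3$ receive $a_1$. All other arcs receive the same weights in both orientations. The two total costs differ by

$$\big(a_dc_{12}+a_1c_{23}+a_1c_{13}\big)-\big(a_dc_{13}+a_1c_{23}+a_1c_{12}\big)=(a_1-a_d)(c_{13}-c_{12})\ne0 .$$

So the minimizer is again unique. ∎

*Proof of (ii).* Order the scales decreasingly and put $a_t=s_t^2/2$. Let $\widetilde W(x)$ be the matrix of the map $u\mapsto(b_u(s_tx_j,t))_{j\in[n],t\in[d]}$. By (4), its determinant is real analytic on $\mathbb R^{nd}$.

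Fix $x$ with $\det W(x)\ne0$, and translate all its points by a common vector $y$. In (4), the terms with $t'=t$ do not change. The terms with $t'\ne t$ tend to zero as $|y|\to\infty$, because $s_t\ne s_{t'}$. Hence $\widetilde W$ converges to $W(x)$ with row $(j,t)$ multiplied by $\pi_t\kappa_{tt}s_t^2/n>0$.

So $\det\widetilde W$ is not identically zero, and its zero set has measure zero. Outside that set no field is silent, and Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

**Lemma B.2.** *If $|y_i-y_j|^2\ge4\log(3n)$ for $i\ne j$, then for all $v_1,\dots,v_n\in\mathbb R^d$,*
$$\Big\|\sum_iv_i\cdot\nabla_{y_i}k(\cdot,y_i)\Big\|_H^2\ge\frac12\sum_i|v_i|^2 .$$

*Proof.* With $z_{ij}=y_j-y_i$, the left side equals $\sum_{i,j}v_i^\top(I-z_{ij}z_{ij}^\top)v_j\,e^{-|z_{ij}|^2/2}$. For $i\ne j$ and $\rho=|z_{ij}|^2$, the corresponding block has norm at most $\rho e^{-\rho/2}\le\frac32e^{-\rho/4}\le\frac1{2n}$. The off-diagonal terms therefore total at most $\frac12\sum_i|v_i|^2$ in absolute value. ∎

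**Part (i).** Put $r_{ij}=|x_j-x_i|$, $e_{ij}=(x_j-x_i)/r_{ij}$ and $\psi(y)=ye^{-y^2/2}$. For separate heads, (4) becomes

$$b_u(s_tx_j,t)=\frac{s_t}n\sum_{i\ne j}(u_i\cdot e_{ij})\,\psi(s_tr_{ij}). \tag{B.3}$$

Let $r_0^2=r_{\min}r_{\max}$ and $\chi(r)=(r^4-r_0^4)/(r^4+r_0^4)$. The map $\chi$ sends the sector $|\arg r|<\pi/8$ conformally onto the unit disc, and $|\chi(r_{ij})|\le\omega$. In this sector, $|\psi(y)|\le|y|e^{-|y|^2/(2\sqrt2)}<1$. So for every $s>0$, Parseval's identity gives an expansion

$$\psi(sr)=\sum_{l\ge0}c_l(s)\chi(r)^l,\qquad\sum_l|c_l(s)|^2\le1 .$$

Choose a unit vector $u\in\mathbb R^{nd}$ satisfying the $n(d-1)$ linear equations

$$\sum_{i\ne j}(u_i\cdot e_{ij})\,\chi(r_{ij})^l=0,\qquad j\in[n],\quad0\le l\le d-2 .$$

This choice does not depend on the schedule. Only the powers $l\ge d-1$ survive in (B.3), and by Cauchy–Schwarz,

$$\Big|\sum_{l\ge d-1}c_l(s)\chi(r_{ij})^l\Big|\le\frac{\omega^{d-1}}{\sqrt{1-\omega^2}}\le\Delta\omega^{d-1}.$$

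Since $\sum_i|u_i|\le\sqrt n$, we get

$$[b_u]^2\le\frac{\Delta^2\omega^{2(d-1)}}n\sum_t\pi_ts_t^2 .$$

On the other hand, Lemma B.2 applies to each head with $s_t\ge1$, so

$$\|b_u\|^2\ge\frac1{2n^2}\sum_{s_t\ge1}\pi_ts_t^2\ge\frac1{4n^2}\sum_t\pi_ts_t^2 .$$

The last step uses $\sum_{s_t<1}\pi_ts_t^2\le\frac12\le\sum_{s_t\ge1}\pi_ts_t^2$. Dividing gives the bound on $\gamma(u)$. Theorem 1(ii), for the generator $z+\theta u(z)$, gives the bound on $\mathcal T^*$.

**Part (ii).** Here

$$\langle b_u,f\rangle=\frac1n\sum_iu_i\cdot\mathbb E\nabla f(x_i+\xi),\qquad[f]^2=\frac1n\sum_i\mathbb Ef(x_i+\xi)^2 .$$

Let $|u|=1$ and $c^2=(1+2/d)^{-1}$, so that $c^2\ge\frac12$ and $c^d\ge1/e$. For independent noises, $\mathbb Ek(x+\xi,x'+\xi')=c^dk(cx,cx')$. Lemma B.2, applied to the points $cx_i$, gives

$$\|b_u\|^2\ge\frac{c^{d+2}}{2n^2}\ge\frac1{11n^2}.$$

Put $g_i=\mathbb E\nabla b_u(x_i+\xi)$. Gaussian integration by parts and Bessel's inequality give $\mathbb Eb_u(x_i+\xi)^2\ge|g_i|^2/d$. Also $\|b_u\|^2=\frac1n\sum_iu_i\cdot g_i\le|g|/n$. Therefore

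$$[b_u]^2\ge\frac{|g|^2}{nd}\ge\frac nd\|b_u\|^4 .$$

This yields $\gamma(u)\ge1/(11nd)$ and $[b_u]^2\ge1/(121n^3d)$. For a normalized generator, $M\le1+\lambda$, and Theorem 1(i) completes the proof. ∎

**Proof of Remark 2.** Let $x_0=0$, and let $x_i$ be $\sqrt{d+i}$ times the $i$-th coordinate vector for $i\in[d]$. Use the scales $s_t^2=2t/d$, $t\in[d]$, with equal probabilities. Then $\Delta\le2$, and the hypotheses of Theorem 3(i) hold for $d\ge40$.

Put $\zeta_i=e^{-|x_i|^2/d}\in[e^{-2},1]$ and $\eta_{ij}=u_i\cdot(x_j-x_i)$. Since $r_{ij}^2=|x_i|^2+|x_j|^2$,

$$n\,b_u(s_tx_j,t)=s_t^2\zeta_j^t\sum_{i\ne j}\eta_{ij}\zeta_i^t .$$

We have $|\zeta_i-\zeta_l|\ge e^{-2}|i-l|/d$. For the $d$ nodes $(\zeta_l)_{l\ne j}$, the absolute values of the coefficients of the Lagrange polynomial at $\zeta_i$ therefore sum to at most

$$\frac{(2e^2d)^{d-1}\,d}{i!\,(d-i)!}\le(4e^3)^d .$$

Inverting the Vandermonde system gives $|\eta_{ij}|\le e^{Cd}[b_u]$. As $u_i\cdot x_l=\eta_{il}-\eta_{i0}$, we obtain $|u|\le e^{C'd}[b_u]$. Now apply Theorem 1(i) with $M\le1+\lambda$. ∎

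### B.4 Proof of Theorem 4

**Part (i).** Fix $\theta\ne0$, and let $\nu=-\operatorname{div}(u_\theta p_0)$. This is a nonzero distribution with compact support. The response of a head with axis $w$, at the augmented image of $x$, is

$$F(x,w)=\big\langle\nu,\ y\mapsto e^{-\epsilon^2|y-x|^2/2}e^{-(w\cdot(y-x))^2/2}\big\rangle .$$

It is continuous in $x$ and analytic in $w$.

Suppose that $F(x,\cdot)\equiv0$. Expanding in $w$ shows that $e^{-\epsilon^2|y-x|^2/2}\nu$ annihilates all powers $(w\cdot(y-x))^{2l}$. These span the even polynomials in $y-x$. A compactly supported distribution is determined by its moments, so $\nu$ is odd under the reflection $y\mapsto2x-y$.

This cannot hold at two distinct points $x,x'$, since $\nu$ would then be invariant under translation by $2(x-x')$. Hence some $x\in\operatorname{supp}p_0$ has $F(x,w)\ne0$ for almost every $w$.

Let $L_t$ be the subspace of those $\theta$ whose responses in the first $t$ heads vanish on $\operatorname{supp}p_0$, with $L_0=\mathbb R^N$. Condition on $w_1,\dots,w_t$. If $L_t\ne\{0\}$, the preceding argument, applied to one nonzero element, shows that $\dim L_{t+1}<\dim L_t$ almost surely. So $L_N=\{0\}$ almost surely. By continuity in $x$, this gives $[b_{u_\theta}]>0$ for all $\theta\ne0$, and hence $\mu>0$.

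**Part (ii).** Put $z_{ij}=x_j-x_i$, and keep $\psi(y)=ye^{-y^2/2}$. For a head with axis $w$, the response at the $j$-th point is $F_j^\epsilon/n$, where

$$F_j^\epsilon=\sum_{i\ne j}\Big[(u_i\cdot w)\psi(w\cdot z_{ij})+\epsilon^2(u_i\cdot z_{ij})e^{-(w\cdot z_{ij})^2/2}\Big]e^{-\epsilon^2r_{ij}^2/2}.$$

We first expand $\sum_j\mathbb E(F_j^0)^2$.

*Diagonal terms.* Let $u_{ij}^\perp$ be the component of $u_i$ orthogonal to $z_{ij}$. The variable $u_{ij}^\perp\cdot w$ is centred and independent of $w\cdot z_{ij}$. For a standard normal $Z$ and $q\ge1$,

$$\mathbb E\psi(qZ)^2=q^2(1+2q^2)^{-3/2}\ge\frac1{6q}.$$

Hence $\mathbb E\big[(u_i\cdot w)^2\psi(w\cdot z_{ij})^2\big]\ge\varsigma|u_{ij}^\perp|^2/(6R)$.

For distinct $i,j,j'$, the angle $\vartheta$ between $z_{ij}$ and $z_{ij'}$ satisfies $\sin\vartheta\ge1/R$. Thus

$$|u_{ij}^\perp|^2+|u_{ij'}^\perp|^2\ge(1-|\cos\vartheta|)|u_i|^2\ge\frac{|u_i|^2}{2R^2}.$$

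The diagonal terms therefore sum to at least $\varsigma|u|^2/(12R^3)=10n^2|u|^2$.

*Cross terms.* Fix distinct $i,i',j$, and let $y$ be the projection of $w$ onto the plane spanned by $z_{ij}$ and $z_{i'j}$. By Cauchy–Schwarz,

$$\big|\mathbb E[(u_i\cdot w)(u_{i'}\cdot w)\mid y]\big|\le|u_i||u_{i'}|(\varsigma^2+|y|^2).$$

The product of $\varsigma^2+|y|^2$ with the density $(2\pi\varsigma^2)^{-1}e^{-|y|^2/(2\varsigma^2)}$ is at most $\frac14$. Also $\int|\psi|=2$, and the parallelogram spanned by $z_{ij},z_{i'j}$ has area at least $1$. So

$$\int|\psi(y\cdot z_{ij})\psi(y\cdot z_{i'j})|\,dy\le4 .$$

Each cross term is thus at most $|u_i||u_{i'}|$ in absolute value, and together they contribute at most $n^2|u|^2$. We conclude that $\sum_j\mathbb E(F_j^0)^2\ge9n^2|u|^2$.

*Positive $\epsilon$.* We have

$$|F_j^\epsilon-F_j^0|\le\epsilon^2\sum_i\big(R|u_i|+\tfrac12R^2|u_i\cdot w|\big).$$

Its $L^2$ norm is at most $\epsilon^2R^2\varsigma\sqrt n\,|u|\le\sqrt n\,|u|$. By the triangle inequality, $\sum_j\mathbb E(F_j^\epsilon)^2\ge4n^2|u|^2$.

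*Finitely many axes.* Write $\sum_j(F_j^\epsilon)^2=u^\top D_wu$. The matrix $D_w$ is positive semidefinite, so

$$\|D_w\|_F\le\operatorname{tr}D_w\le n^2(1+|w|)^2,\qquad\mathbb E\|D_w\|_F^2\le C_0n^4\varsigma^4d^2$$

for an absolute constant $C_0$. By Chebyshev's inequality and the choice of $m$, the average $\bar D=\frac1m\sum_tD_{w_t}$ satisfies $\|\bar D-\mathbb ED_w\|_F\le n^2$ with probability at least $1-\delta/2$. On this event,

$$[b_u]^2=n^{-3}u^\top\bar Du\ge3|u|^2/n\quad\text{for all }u .$$

Finally, $\|b_u\|^2\le|u|^2\frac1m\sum_t(1+|w_t|^2)$. By Markov's inequality, this is at most $4\varsigma^2d|u|^2/\delta$ with probability at least $1-\delta/2$. On both events, every normalized generator has $\mu\ge3/(8n)$ and $M\le\lambda+\varsigma\sqrt{d/\delta}$. Theorem 1(i) gives the bound on $\mathcal T^*$. ∎
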